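# One Table Is Enough: Hardness of MINAP in Homogeneous Bayesian Network Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the least probable configuration of a subset of variables (MINAP) is NP-hard in Boolean Bayesian network trees, by a reduction that stores the instance in the probability tables. This article shows that the shape of the tree can store it instead. We fix one rational table and use it on every arc. For each symmetric Boolean table with flip probability other than 0, 1/2 and 1, finding the least probable configuration of the leaves is NP-hard, with no evidence and exactly two children per internal node. We also classify all Boolean tables for this leaf problem on general trees. When evidence and arbitrary queries are allowed, an irreducible, aperiodic and reversible table on any number of states gives an NP-complete problem unless its rows are all equal.

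**Keywords:** Bayesian networks, Minimum a Posteriori, Markov models on trees, complexity dichotomy.

## 1. Introduction

A Bayesian network (BN) tree specifies a joint distribution through a distribution for its root and a conditional probability table for each arc. The probability of any partial configuration is easy to compute, but optimising it over a set of queried variables can be hard. De Campos (2020) proved that maximisation (MAP) is NP-hard with three states per variable, and that minimisation (MINAP) is NP-hard with two, even in a Naive Bayes structure. Both proofs write the numbers of a partition instance into the tables, so they need more tables and more precision as the instance grows.

This paper asks how far the MINAP result can be strengthened. We study the extreme case of a single table, fixed in advance. The Naive Bayes structure must then be given up, because the probability would depend only on how many features take each state. It turns out that hardness survives in trees of bounded degree.

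**Definition 1** *Fix a rational stochastic $z\times z$ matrix $M$ and a rational distribution over its states. An $M$-tree is a BN tree whose root has this distribution and in which every arc has table $M$.*

This is the broadcast model of Evans et al. (2000). In phylogenetics it is a substitution model with equal branch lengths. Our results hold for every choice of root distribution.

**Definition 2** *Given an $M$-tree, queried variables $\mathbf X$, evidence $\mathbf e$ on other variables and a rational $r$, Decision-MINAP($M$) asks whether $p(\mathbf x,\mathbf e)<r$ for some $\mathbf x$. Decision-LEAF($M$) is the special case in which $\mathbf X$ is the set of all leaves and there is no evidence.*

Table 1 summarises the results. Whenever Decision-LEAF($M$) is NP-hard, so is finding a least probable leaf configuration, a task whose entire input is an unlabelled rooted tree.

*Table 1: Complexity of MINAP in trees. Boolean tables have flip probabilities $a=M_{01}$ and $b=M_{10}$. Degree bounds may depend on $M$. Ergodic means irreducible and aperiodic.*

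| Problem | Tables | Trees | Result | Reference |
|---|---|---|---|---|
| LEAF | Boolean, part of the input | Naive Bayes | NP-complete | de Campos (2020) |
| LEAF($M$) | $a=b\notin\{0,\frac12,1\}$ | full binary | NP-complete | Theorem 6 |
| MINAP($M$) | ergodic, reversible, rows not all equal | bounded degree | NP-complete | Theorem 8 |
| MINAP($M$) | rows all equal | any | in P | Theorem 8 |
| LEAF($M$) | $0<a,b<\frac12$, or $a,b>\frac12$ and not both 1 | bounded degree | NP-complete | Theorem 9 |
| LEAF($M$) | any other Boolean table | any | in P | Theorem 9 |
| LEAF($M$) | nondegenerate Jukes–Cantor, any $z$ | any | NP-complete | Theorem 10 |

Some earlier results point in this direction. Product partition is strongly NP-hard (Ng et al., 2010). Using it in de Campos's construction gives hardness of MINAP with polynomially bounded numerators and denominators, but still with a growing number of tables. For maximisation, Brejová et al. (2007) give a specific hidden Markov model whose most probable annotation is NP-hard to find; there the instance is stored in the evidence. We know of no earlier hardness result for MINAP with a fixed table.

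Two ideas in our proofs have precedents. Small tree gadgets that simulate a weight with exponential precision are used in approximate counting (Bezáková et al., 2020). Reducing a likelihood to its leading term underlies Roch's (2006) hardness proof for maximum likelihood phylogeny, which builds on Tuffley and Steel (1997). That proof works with short branches and obtains parsimony, whereas long branches lead us to a cut problem.

The *message* of a subtree is the vector $u$ whose entry $u(i)$ is the probability of the assigned values in the subtree, given state $i$ at its root. The message at a node is the entrywise product of the vectors $Mu$ from its children. If the node is assigned state $x$, it is also multiplied by the indicator vector $e_x$. This recursion evaluates any configuration in polynomial time, so both problems are in NP. Constants in $O(\cdot)$ depend only on the fixed model.

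## 2. Hardness of a Cut Problem on Trees

Fix $q\in(0,1)$. For a rooted tree $T$ and signs $\sigma_k\in\{-1,1\}$ on its leaves, let

$$E_T(\sigma)=\sum_{k<l}q^{d(k,l)}\sigma_k\sigma_l,$$

where $d$ is distance in $T$. Minimising $E_T$ is a maximum cut problem whose weights are dictated by the tree.

We use the following gadget twice. Fix a prefix-free sequence of binary words, all starting with 0, whose $j$th word has length $t_j\le 2\log_2 j+2$ (Elias, 1975). Given integers $D_j>t_j$ for $j=1,\dots,m$, take the tree of prefixes of the first $m$ words. From the $j$th word, called *slot $j$*, hang an unbranched path ending in a leaf at depth $D_j$. We call the result a *broom*, and attach it to a node by identifying its root with that node. Its root has at most one child, and its other nodes have at most two. Since $t_j=O(\log j)$,

$$\sum_{j\ge1}\rho^{j}C^{t_j}<\infty\qquad\text{for all constants }0<\rho<1,\ C>0. \tag{1}$$

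Our reductions start from the partition problem (Garey and Johnson, 1979): given positive integers $s_1,\dots,s_n$, are there signs $\xi_i$ with $\sum_i\xi_is_i=0$?

**Lemma 3** *Fix an algebraic $q\in(0,1)$. From a partition instance one can compute in polynomial time a tree $T$ with at most two children per node, and numbers $\Theta$ and $\Delta\ge2^{-\mathrm{poly}}$, such that $\min E_T\le\Theta-\Delta$ for yes-instances and $\min E_T\ge\Theta+\Delta$ for no-instances.*

**Proof** We first build blocks that act as single signs of adjustable strength. We then arrange them in triples whose effects nearly cancel, and encode the instance in what remains. Arithmetic takes place in the fixed field $\mathbb Q(q)$.

*Blocks.* Let $f_0\in(0,q)$ be a small constant, and let $f\in[0,f_0]$ and a precision $\eta$ be given. Start with remainder $R=f$. While $R>\eta$, take the least integer $D_j$ with $q^{D_j}\le R$ and subtract $q^{D_j}$ from $R$. Each step multiplies $R$ by at most $1-q$. Hence $q^{D_j}\le f_0(1-q)^{j-1}$, and the number of steps and all $D_j$ are $O(\log(1/\eta))$. By (1), we can choose $f_0$ so that always

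$$\sum_jq^{D_j-2t_j}\le q/3. \tag{2}$$

A *block* is a node with a leaf child, called its *master*, and with the broom of depths $D_j$ attached. Its *field* is the sum of $q^{\mathrm{depth}(k)}\sigma_k$ over its leaves, which has absolute value at most $2q$. It is *aligned* if all broom leaves have the sign opposite to the master. The field is then the master's sign times the *strength* $q-\sum_jq^{D_j}$. Any strength in $[q-f_0,q]$ can thus be obtained to within $\eta$.

*The tree.* Put $h=q-f_0/2$. Choose a constant $\ell$ such that $\gamma=q^\ell$ satisfies $\gamma\le1/20$ and $(1+\gamma^2)h<q$. Take a path with positions $2,\dots,3n+1$, spaced $\ell$ edges apart and rooted at one end. Positions $3i-1,3i,3i+1$ form *triple $i$*. Hang a block from each middle position by a path of length $\ell$, and from each outer position by a path of length $2\ell$.

In a minimiser of $E_T$, every block is aligned. Indeed, consider the coefficient in $E_T$ of the sign of a broom leaf at depth $D_j$ in its block, divided by $q^{D_j}$. The master contributes $q$ times its sign. The rest of the broom contributes at most $q/3$ in absolute value, by (2). Other blocks contribute at most $4q\gamma^3/(1-\gamma)<q/3$. So the coefficient has the master's sign.

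Now let $\sigma_k$ be the sign of the master at position $k$. Let $w_k$ be the strength of its block, multiplied by $\gamma$ at outer positions. On aligned configurations,

$$E_T=C+\gamma^2Q(\sigma),\qquad Q(\sigma)=\sum_{k<l}\gamma^{l-k}w_kw_l\sigma_k\sigma_l,$$

where the computable constant $C$ collects the terms inside blocks.

*Triples.* For now, treat strengths as exact. With $y_k=w_k\sigma_k$, define

$$F_i=\gamma y_{3i-1}+y_{3i}+\gamma^{-1}y_{3i+1},\qquad B_i=\gamma^{-1}y_{3i-1}+y_{3i}+\gamma y_{3i+1}.$$

The terms of $Q$ between triples $i<j$ sum to $\gamma^{3(j-i)}F_iB_j$. We take

$$(w_{3i-1},w_{3i},w_{3i+1})=\big(\gamma h+\alpha_i,\ (1+\gamma^2)h,\ \gamma h+\beta_i\big),$$

a choice suggested by the classical tridiagonal inverse of the matrix $(\gamma^{|k-l|})$. Call triple $i$ *good* if its signs are $(\xi_i,-\xi_i,\xi_i)$, and *bad* otherwise.

Suppose first that all $\alpha_i,\beta_i$ are zero. A triple with signs $(\sigma,\sigma',\sigma'')$ has internal contribution

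$$h^2\big[\gamma^2(1+\gamma^2)(\sigma\sigma'+\sigma'\sigma'')+\gamma^4\sigma\sigma''\big].$$

This is larger for a bad triple than for a good one by at least $2\gamma^2h^2$. Good triples have $F_i=B_i=0$, and all triples have $|F_i|,|B_i|\le4h$. The terms between triples therefore save at most $16h^2\gamma^3/(1-\gamma^3)\le\gamma^2h^2$ per bad triple. So all configurations with only good triples tie, and every other one is worse by at least $\gamma^2h^2$.

Next put $\delta=c\gamma^{3n}/(n\sum_is_i)$ for a small rational constant $c>0$, and solve the nonsingular system

$$\gamma\alpha_i+\gamma^{-1}\beta_i=\delta\gamma^{3i}s_i,\qquad\gamma^{-1}\alpha_i+\gamma\beta_i=\delta\gamma^{-3i}s_i.$$

Then $\alpha_i,\beta_i=O(c/n)$, so each value of $Q$ changes by $O(c)$. For small $c$, the required strengths lie in $[q-f_0,q]$ and minimisers still have only good triples. A good triple now has $F_i=\delta\gamma^{3i}s_i\xi_i$ and $B_i=\delta\gamma^{-3i}s_i\xi_i$, and its internal contribution does not depend on $\xi_i$. Hence, for a computable $K$,

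$$\min_\sigma Q(\sigma)=K+\frac{\delta^2}{2}\min_\xi\Big(\sum_i\xi_is_i\Big)^2.$$

Finally, let $\eta$ be a small enough constant multiple of $\delta^2/n$ that the inexact strengths change $Q$ by at most $\delta^2/8$. The tree has polynomial size, and we take $\Theta=C+\gamma^2(K+\delta^2/4)$ and $\Delta=\gamma^2\delta^2/8$. ■

## 3. Hardness of Decision-LEAF in Binary Trees

We transfer Lemma 3 to BNs in a form that also serves the later sections. Let $M$ be ergodic and reversible, with stationary distribution $\pi$ and rows not all equal. Then $M$ is self-adjoint for $\langle f,g\rangle=\sum_i\pi_if(i)g(i)$. The largest modulus $\lambda$ of its eigenvalues other than 1 lies in $(0,1)$. Let $\mathcal E$ be the eigenspace of $M^2$ for $\lambda^2$, and let $P$ be the orthogonal projection onto $\mathcal E$.

**Definition 4** *A family of switches has fixed rational vectors $u^+,u^-$ of $\pi$-mean 1 with $P(u^+-u^-)\ne0$, and positive constants $c_0,L_0$. Given rationals $c\in[-c_0,c_0]$ and $\eta\in(0,1)$, it provides in polynomial time an $M$-tree of bounded degree, with queried variables, evidence and two configurations $\mathbf x^+,\mathbf x^-$, whose messages $u(\mathbf x)$ satisfy the following.*

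1. *For each nonnegative combination $\rho$ of rows of $M^{L_0}$, the minimum of $\rho\cdot u(\mathbf x)$ is attained at $\mathbf x^+$ or $\mathbf x^-$.*
2. *The numbers $W^\pm=\pi\cdot u(\mathbf x^\pm)$ are positive, $\log(W^+/W^-)=2c+O(\eta)$, and $u(\mathbf x^\pm)/W^\pm=u^\pm+O(\eta+|c|)$.*

*We call $c$ the bias. If $P(u^++u^-)=0$, only bias zero is required.*

**Lemma 5** *If $M$ has a family of switches, then Decision-MINAP($M$) is NP-hard in trees of bounded degree. If the switches query exactly their leaves and have no evidence, the same holds for Decision-LEAF($M$). Outside the switches, nodes need at most two children.*

**Proof** Apply Lemma 3 with $q=\lambda^2$, and let $T$ have $N$ leaves. Subdivide each edge into two. Put

$$\psi=P(u^+-u^-)/2,\qquad\bar\psi=P(u^++u^-)/2,\qquad\tau=\lambda^L,$$

where $L\ge L_0$ is a large even number. From the $k$th leaf $S_k$ of $T$, hang a switch by a path of length $L$. Give it precision $\eta$ of order $\tau^3$ and, up to $O(\eta)$, the bias

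$$c_k=-\tau^2\langle\psi,\bar\psi\rangle\sum_{l\ne k}q^{d(k,l)}=O(N\tau^2).$$

Above the root add a path of length $3L$. Treating the old root as having distribution $\pi$ then changes every probability by a factor $1+O(\tau^3)$.

With everything outside one switch fixed, the probability has the form $\rho\cdot u(\mathbf x)$ of condition 1. So some minimiser uses only the configurations $\mathbf x^\pm$, and we describe these by signs $\sigma_k$.

The message reaching $S_k$ is $W_k^{\sigma_k}(1+f_k)$, where $f_k$ has mean zero. By condition 2 and the spectral decomposition,

$$f_k=\tau\big(\bar\psi+\sigma_k\psi+O(\zeta^L)\big)$$

for a constant $\zeta\in[\lambda,1)$, provided $N\tau$ is small. For $f,g\in\mathcal E$, conditioning on the last common ancestor gives $\mathbb E[f(S_k)g(S_l)]=q^{d(k,l)}\langle f,g\rangle$. Expanding $\mathbb E\prod_k(1+f_k(S_k))$, whose first-order terms vanish, we obtain

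$$\log p(\sigma,\mathbf e)=\sum_k\log W_k^{\sigma_k}+\tau^2\sum_{k<l}q^{d(k,l)}\langle\bar\psi+\sigma_k\psi,\bar\psi+\sigma_l\psi\rangle+O(N^3\tau^2\zeta^L).$$

Up to a term independent of $\sigma_k$, we have $\log W_k^{\sigma_k}=c_k\sigma_k+O(\eta)$. The biases thus cancel the terms linear in $\sigma$, leaving

$$\log p(\sigma,\mathbf e)=C'+\tau^2\|\psi\|^2\big(E_T(\sigma)+O(N^3\zeta^L)\big). \tag{3}$$

A polynomially large $L$ makes the error inside the parentheses at most $\Delta/4$. Compute the exact probability $p_0$ for the all-plus vector $\sigma^0$. A rational approximation, with polynomially many bits, of

$$p_0\exp\big(\tau^2\|\psi\|^2(\Theta-E_T(\sigma^0))\big)$$

is then a threshold that separates yes-instances from no-instances. ■

**Theorem 6** *Let $M$ be the symmetric Boolean table with rational flip probability $a\notin\{0,\frac12,1\}$. Then Decision-LEAF($M$) is NP-complete, even if every internal node has exactly two children.*

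**Proof** A single queried node is a switch, with $u^+=2e_0$, $u^-=2e_1$ and $W^\pm=1/2$. No bias is needed, as $u^++u^-$ is constant. Lemma 5 gives hardness with at most two children per node.

Give each node that has one child a second child carrying two leaves. If these leaves differ, they send the node the constant vector $a(1-a)$. If they agree, the two entries are $a(1-a)$ and $a^3+(1-a)^3\ge a(1-a)$. So each addition multiplies the minimum by exactly $a(1-a)$, and we scale the threshold accordingly. ■

## 4. Complexity of Decision-MINAP for Reversible Tables

Without symmetry, the near-tie inside a switch must be constructed. We keep the notation of Section 3 and put $v_o=P(e_o/\pi_o)$ for each state $o$. These vectors span $\mathcal E$ and satisfy $\sum_o\pi_ov_o=0$, so their nonnegative combinations fill $\mathcal E$. Logarithms of messages are taken entrywise and modulo constant vectors. A leaf in state $o$ at the end of a path of length $m$ sends

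$$\log(M^me_o)=M^mv_o+o(\lambda^m)\qquad(m\to\infty). \tag{4}$$

**Lemma 7** *Fix a state $o$, a parity $\nu\in\{0,1\}$ and a constant $m_0$. Suppose $v=(M/\lambda)^\nu v_o$ satisfies $v(x)>v(y)$. There is $f_1>0$ such that, given $f\in[0,f_1]$ and $\eta>0$, one can build in polynomial time a broom with all $D_j-t_j\ge m_0$ whose message $g$, with every leaf in state $o$, satisfies*

$$\big|\log(g(x)/g(y))-f\big|\le\eta,\qquad\|\log g\|=O(f).$$

**Proof** Represent log-messages by vectors of mean zero, on which $M$ has norm $\lambda$. Log-messages add at a node, and an arc applies the map $G(\phi)=\log(Me^\phi)$. Near zero, $G'(\phi)=M+O(\|\phi\|)$, so $\|G(\phi)\|\le\|\phi\|$.

Consider a broom whose depths have parity $\nu$ and satisfy

$$\sum_j(t_j+1)\lambda^{D_j-t_j}\le\epsilon \tag{5}$$

for a small constant $\epsilon$. By (4), leaf $j$ sends a log-message of norm $O(\lambda^{D_j-t_j})$ to its slot. Hence the norms of the log-messages at all slots and their ancestors sum to $O(\epsilon)$.

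Compare the broom with and without leaf $j$, giving absent nodes log-message zero. The change at slot $j$ reaches the root through $t_j$ matrices $M+A_t$, each an average of $G'$ along a segment, with $\sum_t\|A_t\|=O(\epsilon)$. Their product differs from $M^{t_j}$ by at most

$$\prod_t(\lambda+\|A_t\|)-\lambda^{t_j}=O(\epsilon\lambda^{t_j}).$$

By (4), the change at the root is therefore $\lambda^{D_j}(v+\text{error})$, where the error tends to zero with $\epsilon$, uniformly over such brooms. Put $\kappa=v(x)-v(y)$. Fix $\epsilon$ so small that adding leaf $j$ raises $\log(g(x)/g(y))$ by between $\kappa\lambda^{D_j}/2$ and $2\kappa\lambda^{D_j}$, and that (5) forces $D_j-t_j\ge m_0$.

Now add leaves greedily. While the remaining deficit $R$ exceeds $\eta$, choose $D_j$ of parity $\nu$ with $\lambda^4R\le2\kappa\lambda^{D_j}\le R$; approximate arithmetic suffices for this. The deficit stays nonnegative and is multiplied by at most $1-\lambda^4/4$. Thus $\lambda^{D_j}=O(f(1-\lambda^4/4)^j)$. By (1) and induction, (5) holds at every step if $f_1$ is small. The number of leaves and their depths are $O(\log(1/\eta))$, and the changes at the root sum to $O(f)$. ■

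**Theorem 8** *Let $M$ be rational, ergodic and reversible. If its rows are all equal, Decision-MINAP($M$) is in P. Otherwise it is NP-complete, even in trees whose degree is bounded by a constant depending on $M$.*

**Proof** With equal rows all variables are independent. Otherwise we build a switch whose root is its only queried variable. Evidence below the root sends it a positive vector $g$, so choosing state $i$ gives the message $g(i)e_i$. We need $\pi_ig(i)$ to be nearly tied at two states and clearly larger elsewhere.

*Equal rows.* From each class of states with equal rows, select one of least stationary probability, and let $\mathcal R$ be the selected set. The vector $g$ and all vectors in $\mathcal E$ are constant on classes. By reversibility, so is $\rho_i/\pi_i$ for the vectors $\rho$ of Definition 4. It therefore suffices to minimise over $\mathcal R$.

*Available weights.* Call a collection of paths from the root, each ending in an observed leaf, a *bundle*. By (4), each vector $\sum_o\mu_ov_o$ with $\mu_o\ge0$ is a limit of log-messages of bundles: take $\lfloor\mu_o\lambda^{-m}\rfloor$ paths of large even length $m$ ending in state $o$. So every vector in $\mathcal E$ is such a limit.

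Also fix $m$ with $M^m$ positive, and define

$$\phi_j(i)=\sum_o(M^m)_{jo}\log(M^m)_{io}\qquad(j\in\mathcal R).$$

A positive integer multiple of $\phi_j$ is the log-message of a bundle. Since $M$ is diagonalisable, the rows of $M^m$ indexed by $\mathcal R$ are distinct. By Gibbs' inequality, $\phi_j$ has its unique maximum over $\mathcal R$ at $j$.

*A two-way tie.* Fix a nonzero $\chi\in\mathcal E$, which is not constant on $\mathcal R$. Let $H=\log\pi+\sum_jn_j\phi_j$, and consider the plane points $(\chi(i),H(i))$ for $i\in\mathcal R$. We want them distinct, with no three on a nonvertical line. A failure implies an equation

$$H(j)=\mu H(i)+(1-\mu)H(k)$$

from a fixed finite list, with $j\ne i,k$ and $\mu\in[0,1]$. In this equation the coefficient of $n_j$ is nonzero, by the strict maximum of $\phi_j$. So we can avoid all these equations with integers $n_j$ that are realised by a bundle.

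The lower convex hull of the points then has a nonvertical edge containing exactly two of them, say those of $x$ and $y$. Thus $\chi(x)\ne\chi(y)$, and for some real $t$ the function $H+t\chi$ attains its minimum over $\mathcal R$ exactly at $x$ and $y$.

*Tuning.* The vectors $v_o$ positively span $\mathcal E$, so $v_o(x)>v_o(y)$ for some $o$, and Lemma 7 applies with $\nu=0$. Take a constant $f_2\le f_1$ much smaller than the margin separating the other states from $x$ and $y$. Shift $t$ by $O(f_2)$ and approximate $t\chi$ by a fixed bundle, so that

$$d_0=\log\frac{\pi_yg(y)}{\pi_xg(x)}\in[f_2/3,\,2f_2/3].$$

For $|c|\le f_2/6$, attach the broom of Lemma 7 with target $d_0+2c$. Condition 2 holds with $u^+=e_x/\pi_x$ and $u^-=e_y/\pi_y$. The margin has changed by only $O(f_2)$, so condition 1 holds for a large constant $L_0$. Finally, $\langle\chi,u^+-u^-\rangle=\chi(x)-\chi(y)\ne0$. The bundles are fixed, so degrees are bounded, and Lemma 5 applies. ■

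The evidence in this reduction has positive probability, computable in polynomial time. Hardness therefore also holds for the conditional version, which compares $p(\mathbf x\mid\mathbf e)$ with $r$.

## 5. Complexity of Decision-LEAF

When only leaves are queried and there is no evidence, the boundary lies elsewhere. For Boolean tables we determine it exactly.

**Theorem 9** *Let $M$ be a rational Boolean table with $a=M_{01}$ and $b=M_{10}$. Suppose that $0<a,b<\frac12$, or that $a,b>\frac12$ and $(a,b)\ne(1,1)$. Then Decision-LEAF($M$) is NP-complete, even in trees whose degree is bounded by a constant depending on $M$. For all other $a,b$ it is in P.*

**Proof** The tractable tables fall into three cases.

- If $(1-2a)(1-2b)\le0$, one column of $M$ is entrywise at most the other. In any tree with an arc, it is optimal to give every leaf the corresponding state.
- If $a=b=1$, at most two configurations have positive probability. With two or more leaves the minimum is zero.
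- If $b=0$, any subtree with a leaf in state 0 has a message vanishing at state 1. Only the smallest such message matters, besides that of the all-ones configuration. Merging children one at a time therefore keeps at most two messages. The case $a=0$ is symmetric.

The remaining tables are ergodic and reversible, with distinct rows. Theorem 6 covers $a=b$, so by symmetry assume $b<a$, that is, $\pi_0<1/2$. Name the states $x,y$ so that $M_{x0}>1/2>M_{y0}$.

For large $m$ we have $M^me_0\le M^me_1$ entrywise. A queried leaf at the end of a long unbranched path can thus be set to 0, whatever happens elsewhere. We use Lemma 7 with $o=0$, $\nu=1$ and $m_0$ large enough for this to apply. Its hypothesis holds because $M_{x0}>M_{y0}$.

The switch is a root with one leaf child and a constant number of these brooms. Let $\mathbf x^+$ and $\mathbf x^-$ give the leaf child state 0 and state 1, respectively, with all broom leaves in state 0. Condition 1 follows from the preceding paragraph. If the brooms together send $g$ and $F=g(x)/g(y)$, then

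$$\frac{W^+}{W^-}=\frac{F\pi_xM_{x0}+\pi_yM_{y0}}{F\pi_xM_{x1}+\pi_yM_{y1}}.$$

This function has positive derivative. It equals $\pi_0/\pi_1<1$ at $F=1$ and tends to $M_{x0}/M_{x1}>1$. So it equals 1 at a rational $F^*>1$, and equals $e^{2c}$ at a computable $F(c)=F^*+O(c)$ for small $|c|$.

Use $k$ brooms with target $(\log F(c))/k$, where the constant $k$ makes this target at most $f_1$. Condition 2 holds with $u^\pm$ the normalised messages at $F^*$. These differ because $M$ is nonsingular. As $\mathcal E$ contains every vector of mean zero, $P(u^+-u^-)\ne0$, and Lemma 5 applies. ■

With unbounded degree, a direct argument handles the symmetric (Jukes–Cantor) table on any number of states.

**Theorem 10** *Let $z\ge2$ and let $M_{ij}=\theta[i=j]+(1-\theta)/z$ be stochastic, with $\theta$ rational and $0<|\theta|<1$. Then Decision-LEAF($M$) is NP-complete.*

**Proof** Up to a factor independent of $x$, a leaf in state $x$ at even distance $D$ sends the vector with entry $R_D=1+z\theta^D/(1-\theta^D)$ at $x$ and 1 elsewhere.

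Build a gadget whose root carries one path of length 2 and, for each $j$, a group of $z-1$ paths of even length $D_j$, where $F=\prod_jR_{D_j}\le R_2$. Every scaled message of the gadget has product $R_2F^{z-1}$ and an entry at least $R_2$. By the arithmetic–geometric mean inequality, its sum is least exactly when it is a permutation of $(R_2,F,\dots,F)$. All these permutations are attainable. Normalised to mean 1, they are

$$1+h(ze_x-1),\qquad h=\frac{R_2-F}{R_2+(z-1)F}.$$

Since $\log R_D$ is within constant factors of $\theta^D$, a greedy choice of the $D_j$ approximates any $h\in[0,\theta^2]$ to within $\eta$, using $O(\log^2(1/\eta))$ nodes.

Add $z-2$ items of size $\frac12\sum_is_i$ to a partition instance. The items split into $z$ equal loads exactly for yes-instances. For each of the $N$ items build a gadget with $h_i$ proportional to its size, to polynomially many bits. Hang the gadgets from one node by paths of even length $L$, and add a path of length $3L$ above that node.

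A gadget's messages have a common denominator of polynomial bit length. So a non-minimal sum exceeds the minimum by a factor at least $1+2^{-\mathrm{poly}}$, independently of $L$. For polynomially large $L$, only the messages displayed above can be optimal. Expanding as in Lemma 5 gives

$$\log p=C+\frac{z\theta^{2L}}2\sum_x\Big(\sum_{i:\,x_i=x}h_i\Big)^2+O(N^3|\theta|^{3L}).$$

The sum of squares is least at equal loads. By integrality, no-instances exceed that value by at least $2^{-\mathrm{poly}}$. Choosing first $\eta$ and then $L$ makes both errors smaller than this gap, and the threshold is set as in Lemma 5. ■

## 6. Conclusion

The hardness of MINAP in Boolean trees does not depend on numerical precision in the model. One symmetric table, for instance with flip probability 1/3, makes the least probable leaf configuration NP-hard to find in full binary trees. Unless P = NP, Theorem 9 identifies exactly the Boolean tables for which the leaf problem is hard on general trees. Theorem 8 does the same for ergodic reversible tables when evidence and arbitrary queries are allowed.

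The gaps in these reductions are exponentially small, so the results concern exact inference and give no fixed-factor inapproximability. We have not classified the leaf problem for general tables with three or more states, or for asymmetric Boolean tables on binary trees.
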